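\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ReLU}{\ensuremath{\mathtt{ReLU}}}
\newcommand{\SinTU}{\ensuremath{\mathtt{SinTU}}}
\newcommand{\sine}{\ensuremath{\mathtt{sine}}}
\newcommand{\mn}[4]{\mathcal{MN}_{#1}\{#2,\,#3,\,#4;\ \R^d\to\R\}}

\title{Exponential Approximation by Fourier Multi-Component and Multi-Layer
Neural Networks: A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

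\begin{document}
\maketitle

\begin{abstract}
Sine-type activations allow a network of low rank to resolve a grid that is
exponentially fine in its depth. Zhang, Zhao, Zhong, and Zhou proved that such
networks, with width $O(dN)$, rank $3d$, and depth $L+2$, approximate every
$f\in C([0,1]^d)$ in $L^p$ within $2\sqrt d\,\omega_f(N^{-L})$. We give a short,
self-contained proof of this theorem, with smaller width and rank. The original
argument stores the values of $f$ by means of rational independence and
Kronecker's theorem. We instead choose a frequency whose cosine is rational, and
the values can then be stored one digit at a time. The grid cell of the input is
found by repeating one layer, and the error bound follows by dominated
convergence. A single argument covers \sine--\ReLU{} networks and every sine
truncated unit.
\end{abstract}

\noindent\textbf{Keywords}: low-rank networks, sine activation, exponential
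approximation, point fitting, Chebyshev recurrence

\section{Introduction}\label{sec:intro}

How accurately a network of a given size can approximate a function depends
strongly on its activation. With a periodic activation, one large weight can
hold a whole table of function values, so the main task left to the
architecture is to locate the input on a fine grid. \citet{FMMNN} made this
precise for multi-component and multi-layer neural networks (MMNNs), whose
layers communicate through only a few components. Their networks use either
\sine{} together with \ReLU, or a single sine truncated unit
\[
  \SinTU_s(t)\coloneqq\sin\big(\max\{t,s\}\big),\qquad s\in\R.
\]
For a $1$-Lipschitz target on $[0,1]^d$, their main theorem gives the $L^p$ error
$2\sqrt d\,N^{-L}$ with a \SinTU{} network of width $2d(4N-1)$, rank $3d$, and
depth $L+2$. Its \sine--\ReLU{} companion has width $d(4N-1)$.

This paper gives a simpler proof of both results, for all continuous targets and
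with width $2dN$ and rank $2d$; see Theorems~\ref{thm:main1}
and~\ref{thm:main2}. We keep the plan of \citet{FMMNN}: compute the index $k$ of
the grid cell containing the input, and then return $u\sin(v\sin(kw))$. The
simplifications are the following.

\begin{itemize}
\item First, we remove the Diophantine approximation. The original proof uses
analyticity and a countability argument to find $w$ for which the numbers
$\sin(kw)$ are rationally independent, and then quotes Kronecker's density
theorem to find $v$. We take $2\cos w=1/B$ for an integer $B$, which makes all
these numbers rational multiples of $\sin w$. A greedy choice of base-$B$ digits
then produces $v$, together with a bound on its size
(Proposition~\ref{prop:fit}).

\item Second, we compute the cell index by iterating one identity for the floor
function, and we ask only for convergence at irrational inputs. This removes the
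transition strips around the cells, the inequalities that follow those strips
through the layers, and the representation lemma for piecewise linear functions.

\item Finally, we build a step function directly from two \SinTU{} neurons
(Proposition~\ref{prop:gates}). The two theorems then have the same proof, and
the separate stage in which a \ReLU{} network is simulated by a \SinTU{} network
is no longer needed.
\end{itemize}

Apart from elementary calculus, the only result that we use without proof is the
dominated convergence theorem.

Section~\ref{sec:results} defines the networks, states the theorems, and reviews
earlier work. Section~\ref{sec:proof:main} derives the theorems from two
propositions, which are proved in Section~\ref{sec:proof:props}.
Section~\ref{sec:conclusion} contains closing remarks.

\section{Approximation with Sine-Type Activation Functions}\label{sec:results}

We recall the architecture in Section~\ref{sec:structure}, state the results in
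Section~\ref{sec:approx}, and describe the origins of the ideas in
Section~\ref{sec:related}.

\subsection{Structure of MMNNs}\label{sec:structure}

Following \citet{FMMNN}, an MMNN is a composition
$\bm h_m\circ\cdots\circ\bm h_1$ of layers
\[
  \bm h_i:\R^{d_{i-1}}\to\R^{d_i},\qquad
  \bm h_i(\bm x)=\bm A_i\,\varrho(\bm W_i\bm x+\bm b_i)+\bm c_i ,
\]
where $\bm W_i\in\R^{n_i\times d_{i-1}}$, $\bm A_i\in\R^{d_i\times n_i}$, and the
activation $\varrho$ acts on each of the $n_i$ neurons. Its \textbf{depth} is
$m$, its \textbf{rank} is $\max_{1\le i<m}d_i$, and its \textbf{width} is
$\max_{1\le i\le m}n_i$. (The definition of width in \citet{FMMNN} omits $n_m$.
Including it only strengthens the theorems below.)

We write $\mn{\varrho}{N}{R}{L}$ for the functions $\R^d\to\R$ realized with
width at most $N$, rank at most $R$, and depth at most $L$. The subscript
$(\sine,\ReLU)$ allows each neuron to use either $\sin t$ or
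$\ReLU(t)=\max\{t,0\}$.

\subsection{Approximation Capability}\label{sec:approx}

Let $\calS\coloneqq\{\SinTU_s:s\in\R\}$ and $\N^+\coloneqq\{1,2,\dots\}$. The
modulus of continuity of $f\in C([0,1]^d)$ is
\[
  \omega_f(t)\coloneqq\sup\big\{|f(\bm x)-f(\bm y)|:
  \bm x,\bm y\in[0,1]^d,\ \|\bm x-\bm y\|_2\le t\big\}.
\]

\begin{theorem}\label{thm:main1}
Let $f\in C([0,1]^d)$, $N,L\in\N^+$, and $1\le p<\infty$. For every
$\varrho\in\calS$, some $\phi\in\mn{\varrho}{2dN}{2d}{L+2}$ satisfies
\begin{equation}\label{eq:main}
  \|\phi-f\|_{L^p([0,1]^d)}\le 2\sqrt d\cdot\omega_f\big(N^{-L}\big).
\end{equation}
\end{theorem}

The same size suffices when the truncated unit is replaced by two standard
activations.

\begin{theorem}\label{thm:main2}
For $f$, $N$, $L$, and $p$ as in Theorem~\ref{thm:main1}, some
$\phi\in\mn{(\sine,\ReLU)}{2dN}{2d}{L+2}$ satisfies \eqref{eq:main}. One may use
\ReLU{} in the first $L$ layers and \sine{} in the last two.
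\end{theorem}

\begin{remark}
Since $2dN\le d(4N-1)$ and $2d\le 3d$, these statements contain Theorems~2.1
and~2.2 of \citet{FMMNN}. Merging adjacent affine maps turns an MMNN into a fully
connected network with the same hidden layers, so their Corollaries~2.4 and~2.5
also follow, with width $2dN$.
\end{remark}

\subsection{Related Work}\label{sec:related}

\citet{YZ} showed that \sine--\ReLU{} networks with $W$ weights approximate
Lipschitz functions with error $O(e^{-c\sqrt W})$. The scheme of numbering grid
cells and then decoding a table appears in \citet{SYZ}. \citet{Yarotsky} carried
out the decoding with rationally independent values of an analytic function and
the density of irrational windings on a torus. The closest work to ours is
\citet{FMMNN}, to which the theorems and the form $u\sin(v\sin(kw))$ of the
decoder used here are due; it justifies the decoder by the same density
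argument. \citet{ZSX} later obtained error bounds at successive depths of a single
\sine--\ReLU{} network. They change the encoder and retain the two-sine
interpolation argument.

Quantitative decoders are known for other activations. \citet{Beknazaryan}
combines an effective Kronecker theorem with a specially designed activation.
\citet{Fan} use the Chinese remainder theorem, with floor, reciprocal, and
rectified power units. \citet{Cheng} combine the floor with an exponential, and
\citet{Li} combine a triangular wave with an exponential branch. These
activations are not available in Theorems~\ref{thm:main1} and~\ref{thm:main2}.
Our observation is that $\sin(kw)$ can itself play the role of the exponential
$B^{-k}$. We are not aware of an earlier use of this fact for point fitting.

The individual devices in our proof are familiar. Choosing a frequency digit by
digit is the classical way to show that sine waves shatter a geometric sequence
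of points \citep[Section~3.6]{Vapnik}. Following denominators through the
Chebyshev recurrence is the standard way to show that angles such as
$\arccos(1/3)$ are irrational multiples of $\pi$ \citep{AZ}. Our encoder, like
that of \citet{FMMNN}, is a form of digit extraction \citep{BMM}. Networks
designed with step and identity neurons appear in \citet{Park}. For imitating the
identity by one smooth neuron, see \citet{KL}, and for the use of difference
quotients of an activation, see \citet[Lemma~4]{Yarotsky} and
\citet[Proposition~A.3]{FMMNN}.

\section{Proofs of Theorems~\ref{thm:main1} and~\ref{thm:main2}}
\label{sec:proof:main}

Section~\ref{sec:ideas} states the two propositions that we need, and
Section~\ref{sec:details} deduces both theorems from them.

\subsection{Ideas and Propositions for Proving Theorems~\ref{thm:main1}
and~\ref{thm:main2}}\label{sec:ideas}

We cut the unit cube into cells of side $N^{-L}$. The first $L$ layers find the
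index of the cell containing the input, refining the grid by a factor of $N$ in
each layer. They need only the identity and the step function, which the first
proposition supplies as limits.

\begin{proposition}\label{prop:gates}
Let $\varrho\in\calS\cup\{\ReLU\}$. There are $\varrho$-activated layers
$I_n,H_n:\R\to\R$, $n\in\N^+$, with one and two neurons respectively, such that
for every convergent real sequence $t_n\to t$,
\[
  I_n(t_n)\to t\quad\text{if }t\ge0,
  \qquad\qquad
  H_n(t_n)\to\one_{\{t>0\}}\quad\text{if }t\ne0 .
\]
\end{proposition}

The last two layers turn the index into a value of $f$. They rely on the
following quantitative form of \citet[Proposition~A.2]{FMMNN}.

\begin{proposition}\label{prop:fit}
Let $B,K\in\N^+$ and $w=\arccos\frac1{2B}$. For any $y_1,\dots,y_K\in[-1,1]$,
there is $v\in[0,8B^{K-1}]$ such that
\[
  \big|\sin\big(v\sin(kw)\big)-y_k\big|\le\pi/B\qquad\text{for }k=1,\dots,K.
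\]
\end{proposition}

The idea is easiest to see for $B=10$. The numbers $\sin(kw)/(10\sin w)$ for
$k=1,2,\dots$, reduced modulo $1$, are then
\[
  0.1,\quad 0.01,\quad 0.901,\quad 0.9801,\quad 0.09701,\quad\dots
\]
The $k$-th number ends with a $1$ in the $k$-th decimal place. Multiplication by
$10^{k-1}$ therefore sends it to $1/10$ modulo $1$ and sends all earlier numbers
to $0$. This lets us adjust the $k$-th output without disturbing the earlier
ones.

\subsection{Detailed Proofs of Theorems~\ref{thm:main1} and~\ref{thm:main2}
Based on Propositions}\label{sec:details}

Let $\varrho=\SinTU_s$ for Theorem~\ref{thm:main1} and $\varrho=\ReLU$ for
Theorem~\ref{thm:main2}. Put $M=N^L$ and $u=\max|f|$. Constants are realized
exactly, so we assume that $f$ is not constant. Cutting a segment into $r$ equal
parts shows that $\omega_f(rt)\le r\,\omega_f(t)$ for $r\in\N^+$. Hence
$\omega_f(1/M)>0$, and
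$\omega_f(\sqrt d/M)\le\lceil\sqrt d\,\rceil\,\omega_f(1/M)
<2\sqrt d\,\omega_f(1/M)$. We can therefore fix $B\in\N^+$ with
\begin{equation}\label{eq:B}
  \pi u/B+\omega_f\big(\sqrt d/M\big)<2\sqrt d\cdot\omega_f(1/M).
\end{equation}

\paragraph{Step 1: Finding the cell.}
The function
\[
  \kappa(\bm x)\coloneqq1+\sum_{i=1}^dM^{i-1}\lfloor Mx_i\rfloor,
  \qquad\bm x\in[0,1)^d,
\]
numbers the half-open grid cells of side $1/M$ from $1$ to $M^d$. To compute it,
observe that for irrational $z$,
\begin{equation}\label{eq:floor}
  \lfloor Nz\rfloor
  =N\lfloor z\rfloor+\sum_{j=1}^{N-1}\one_{\{Nz-N\lfloor z\rfloor-j>0\}},
\end{equation}
because the sum counts the positive integers below the irrational number
$Nz-N\lfloor z\rfloor\in(0,N)$. With $I_n$ and $H_n$ from
Proposition~\ref{prop:gates}, define
\[
  \bm T_n(z,q)\coloneqq
  \Big(N I_n(z),\ \ N I_n(q)+\sum_{j=1}^{N-1}H_n(Nz-Nq-j)\Big).
\]
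This is one layer $\R^2\to\R^2$ with $2+2(N-1)=2N$ neurons. If $z>0$ is
irrational, none of the numbers $Nz-N\lfloor z\rfloor-j$ vanishes, so
Proposition~\ref{prop:gates} and \eqref{eq:floor} give
\begin{equation}\label{eq:layer}
  (z_n,q_n)\to\big(z,\lfloor z\rfloor\big)
  \quad\Longrightarrow\quad
  \bm T_n(z_n,q_n)\to\big(Nz,\lfloor Nz\rfloor\big).
\end{equation}
Apply $\bm T_n$ to $(x,0)$ a total of $L$ times, and let $\psi_n(x)$ be the second
component of the result. For irrational $x\in(0,1)$, using \eqref{eq:layer} with
$z=x,Nx,\dots,N^{L-1}x$ shows that $\psi_n(x)\to\lfloor Mx\rfloor$. Thus
\begin{equation}\label{eq:index}
  \kappa_n(\bm x)\coloneqq1+\sum_{i=1}^dM^{i-1}\psi_n(x_i)\to\kappa(\bm x)
  \qquad\text{for almost every }\bm x\in[0,1)^d .
\end{equation}
Running the $d$ coordinates in parallel, and absorbing the initial and final
affine maps into the first and last layers, gives
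$\kappa_n\in\mn{\varrho}{2dN}{2d}{L}$.

\paragraph{Step 2: Reading off the value.}
Choose a point $\bm x_k$ in the $k$-th cell, and let $v,w$ be given by
Proposition~\ref{prop:fit} with $K=M^d$ and $y_k=f(\bm x_k)/u$. For
Theorem~\ref{thm:main2}, put $\sigma=\sin$. For Theorem~\ref{thm:main1}, put
$\sigma(t)=\varrho(t+c)$, where $c\in2\pi\Z$ and $c\ge s+v$. In both cases
$\sigma$ is one neuron and agrees with $\sin$ on $[-v,\infty)$, an interval that
contains $kw$ and $v\sin(kw)$ for all $k\ge1$. Hence
\[
  g(t)\coloneqq u\,\sigma\big(v\,\sigma(wt)\big)
\]
consists of two layers with one neuron each, and
$|g(k)-f(\bm x_k)|\le\pi u/B$ for $k=1,\dots,M^d$. Each cell has diameter
$\sqrt d/M$, so
\begin{equation}\label{eq:error}
  \big|g(\kappa(\bm x))-f(\bm x)\big|\le\pi u/B+\omega_f\big(\sqrt d/M\big)
  \qquad\text{for all }\bm x\in[0,1)^d .
\end{equation}

\paragraph{Step 3: Passing to the limit.}
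The network $g\circ\kappa_n$ has width at most $2dN$, rank at most $2d$, depth
$L+2$, and the required activations. The function $g$ is continuous, bounded, and
independent of $n$. By \eqref{eq:index} and dominated convergence, followed by
\eqref{eq:error} and \eqref{eq:B},
\[
  \lim_{n\to\infty}\|g\circ\kappa_n-f\|_{L^p([0,1]^d)}
  =\|g\circ\kappa-f\|_{L^p([0,1]^d)}
  <2\sqrt d\cdot\omega_f\big(N^{-L}\big).
\]
Taking $\phi=g\circ\kappa_n$ with $n$ large proves both theorems.\qed

\section{Proofs of Propositions in Section~\ref{sec:ideas}}
\label{sec:proof:props}

\subsection{Proof of Proposition~\ref{prop:gates}}

For $\varrho=\ReLU$, take $I_n=\ReLU$ and $H_n(t)=\ReLU(nt+1)-\ReLU(nt)$. The
latter equals $1$ for $t\ge0$ and $0$ for $t\le-1/n$, so both limits hold.

Now let $\varrho=\SinTU_s$. Fix $b\in2\pi\Z$ with $b>s$, and take
$I_n(t)=n\,\varrho(b+t/n)$. For large $n$ we have $I_n(t_n)=n\sin(t_n/n)$, which
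tends to $t$. It remains to define $H_n$.

\medskip\noindent\textbf{Case 1:} $\sin s\ne0$. Take
\[
  H_n(t)=1-\frac{\varrho(nt)+\varrho(nt+\pi)}{2\sin s}.
\]
The numerator is $0$ when $nt\ge s$ and is $2\sin s$ when $nt\le s-\pi$. So if
$t_n\to t\ne0$, then $H_n(t_n)=\one_{\{t>0\}}$ for all large $n$.

\medskip\noindent\textbf{Case 2:} $\sin s=0$. Then $\cos s\ne0$, and we take
\[
  H_n(t)=\frac{n^2}{\cos s}
  \Big[\varrho\Big(s+\frac tn+\frac1{n^2}\Big)-\varrho\Big(s+\frac tn\Big)\Big].
\]
If $t_n\to t<0$, both arguments of $\varrho$ in $H_n(t_n)$ are eventually below
$s$, and then $H_n(t_n)=0$. If $t_n\to t>0$, both are eventually above $s$, and
the mean value theorem gives $H_n(t_n)=\cos\xi_n/\cos s$ with $\xi_n\to s$. Thus
$H_n(t_n)\to1$.\qed

\subsection{Proof of Proposition~\ref{prop:fit}}

Put $m_k=B^{k-1}\sin(kw)/\sin w$. Since $2\cos w=1/B$, the identity
$\sin((k+1)w)=2\cos w\,\sin(kw)-\sin((k-1)w)$ gives
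\[
  m_0=0,\qquad m_1=1,\qquad m_{k+1}=m_k-B^2m_{k-1}.
\]
Hence $m_k$ is an integer congruent to $1$ modulo $B$ for every $k\ge1$. With
$v_k\coloneqq2\pi B^{k-2}/\sin w$, it follows that
\begin{equation}\label{eq:triangular}
  v_k\sin(jw)=2\pi B^{k-1-j}m_j\equiv
  \begin{cases}
    0&\text{if }1\le j<k,\\
    2\pi/B&\text{if }j=k
  \end{cases}
  \pmod{2\pi}.
\end{equation}
Start from $v=0$. For $k=1,\dots,K$ in turn, add one of $0,v_k,\dots,(B-1)v_k$ to
$v$. By \eqref{eq:triangular}, these choices put the phase $v\sin(kw)$ at $B$
equally spaced points of the circle $\R/2\pi\Z$, and we pick one within $\pi/B$
of $\arcsin y_k$. Again by \eqref{eq:triangular}, later additions do not change
this phase modulo $2\pi$. Since $\sin$ is $1$-Lipschitz, the final $v$ satisfies
all $K$ inequalities. Finally, $\sin w\ge\sqrt3/2$ gives
\[
  0\le v\le(B-1)\sum_{k=1}^Kv_k=\frac{2\pi(B^K-1)}{B\sin w}\le8B^{K-1},
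\]
which completes the proof.\qed

\section{Conclusion}\label{sec:conclusion}

The approximation theorems of \citet{FMMNN} follow from two elementary facts. The
floor identity \eqref{eq:floor} locates the input, and the congruence
\eqref{eq:triangular} stores the values of the target in one weight. This proof
needs no density theorem, and it lowers the width to $2dN$ and the rank to $2d$.

The decoder weights are constructed and bounded explicitly, whereas the index $n$
of the encoder comes from a limit and we have not estimated it. Like the original
theorems, the results concern $p<\infty$ and freely chosen real parameters. They
make no claim about training or about networks whose inner weights are fixed at
random.

\begin{thebibliography}{99}

\bibitem[Aigner and Ziegler(2018)]{AZ}
M.~Aigner and G.~M. Ziegler.
\emph{Proofs from THE BOOK}, 6th edition, chapter ``Some irrational numbers''.
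Springer, 2018.

\bibitem[Bartlett et~al.(1998)]{BMM}
P.~L. Bartlett, V.~Maiorov, and R.~Meir.
Almost linear VC-dimension bounds for piecewise polynomial networks.
\emph{Neural Computation}, 10(8):2159--2173, 1998.

\bibitem[Beknazaryan(2021)]{Beknazaryan}
A.~Beknazaryan.
Neural networks with superexpressive activations and integer weights.
arXiv:2105.09917, 2021.

\bibitem[Cheng et~al.(2026)]{Cheng}
Z.~Cheng, L.-L. Wang, and Z.~Wang.
Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit
complexity. arXiv:2609.35628, 2026.

\bibitem[Fan et~al.(2026)]{Fan}
F.-L. Fan, Z.-Y. Li, C.-Y. Wang, and J.-J. Wang.
On explicit super-expressive approximation for neural networks.
arXiv:2607.06781, 2026.

\bibitem[Kidger and Lyons(2020)]{KL}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
In \emph{Conference on Learning Theory}, 2020. arXiv:1905.08539.

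\bibitem[Li et~al.(2026)]{Li}
B.~Li, Z.~Shen, H.~Yang, and S.~Zhang.
Optimal tradeoffs between network size and parameter magnitude in neural
approximation and minimax regression. arXiv:2609.25710, 2026.

\bibitem[Park et~al.(2021)]{Park}
S.~Park, J.~Lee, C.~Yun, and J.~Shin.
Provable memorization via deep neural networks using sub-linear parameters.
In \emph{Conference on Learning Theory}, 2021. arXiv:2010.13363.

\bibitem[Shen et~al.(2021)]{SYZ}
Z.~Shen, H.~Yang, and S.~Zhang.
Neural network approximation: Three hidden layers are enough.
\emph{Neural Networks}, 141:160--173, 2021.

\bibitem[Vapnik(1999)]{Vapnik}
V.~N. Vapnik.
\emph{The Nature of Statistical Learning Theory}, 2nd edition. Springer, 1999.

\bibitem[Yarotsky(2021)]{Yarotsky}
D.~Yarotsky.
Elementary superexpressive activations.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2102.10911.

\bibitem[Yarotsky and Zhevnerchuk(2020)]{YZ}
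D.~Yarotsky and A.~Zhevnerchuk.
The phase diagram of approximation rates for deep neural networks.
In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Zhang et~al.(2025)]{FMMNN}
S.~Zhang, H.~Zhao, Y.~Zhong, and H.~Zhou.
Fourier multi-component and multi-layer neural networks: Unlocking
high-frequency potential. arXiv:2502.18959, 2025.

\bibitem[Zhang et~al.(2026)]{ZSX}
S.~Zhang, Z.~Shen, and Y.~Xu.
Layer-wise geometric approximation rates for deep networks.
arXiv:2604.20219, 2026.

\end{thebibliography}

\end{document}
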